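# ON THE TASKS THAT GAUSSIAN AND LOG-LINEAR HMMS CAN DECIDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian and log-linear HMMs are known to induce the same class posteriors. This paper asks what this common model class can decide. We consider two-class tasks on symbol strings, observed through independent frames whose densities have disjoint compact supports. The Bayes error is therefore zero. For a fixed finite set of Gaussians and decisions based on the sum over paths, we give a complete answer. The error probability can be made to vanish uniformly on long strings if and only if the task is an exclusive-or of tests of bounded size and bounded overlap. The states, topology and language model are unrestricted, and replacing the Gaussians by analytic functions of bounded windows adds no task. Thus, these models can count modulo two, but they cannot count modulo three or spot a keyword. Viterbi decoding, in contrast, decides every regular task. For first-order features, we also determine how fast the parameter scale must grow with the length $T$. The order is $\log T$ for error-free decisions on the remaining regular tasks with a fixed number of Gaussians. It is $\log\log T$ for informative posteriors in keyword spotting with models of unrestricted size.

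**Index Terms:** Gaussian HMMs, hidden CRFs, Viterbi decoding, scaling factors

## 1. Introduction

Gaussian HMMs (GHMMs) are locally normalized generative models, whereas log-linear HMMs (LHMMs) are globally normalized and model the posteriors directly. Heigold, Lehnen, Schlüter and Ney [1] showed that the two have the same posteriors, see also [2]. They concluded that scaling factors are redundant, and asked why more refined approaches have such difficulty in outperforming GHMMs. The equivalence does not say what the common class can do, or which refinements would enlarge it. We answer these questions for perfectly separable data, where every error is due to the model.

Let $\Sigma$ be a finite alphabet with at least two letters. Each letter $a$ has a probability density $\nu_a$ on $\mathbb R^D$ with compact support $U_a$. Throughout, the supports are pairwise disjoint, and each density is bounded away from zero on some ball. A string $w\in\Sigma^T$ is observed through independent frames $X_t\sim\nu_{w_t}$, so that $X\in U_w=\prod_tU_{w_t}$. A *task* is a map $\chi:\Sigma^+\to\{\pm1\}$, and $\chi_T$ is its restriction to length $T$.

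A *full-sum model* for length $T$ assigns to class $c$ the score

$$F_c(x_1^T)=\sum_{k_1^T\in\{1,\dots,n\}^T}\alpha_c(k_1^T)\prod_{t=1}^T\varphi_{k_t}(x_t). \tag{1}$$

The frame functions $\varphi_k$ are Gaussian or log-linear. The weights are non-negative and not all zero. Otherwise, they are arbitrary and may be chosen anew for each $T$. Hence, Eq. (1) covers any number of states, mixtures, any topology or tying, and any language model.

The posterior is $p(c|x)=F_c/(F_++F_-)$. The decision is $+1$ if $F=F_+-F_->0$, and $-1$ otherwise. The model is *error-free* if it decides $\chi(w)$ on all of $U_w$, for every $w$. It is *first-order* if $\varphi_k(x)=\exp(\lambda_k^\top x)$, as in [1, Sec. 3]. This corresponds to Gaussians with a pooled covariance, and we then call $\max_k|\lambda_k|$ the *scale* of the model.

**Definition 1** *A task is a* parity check *if there is an $r$ such that, for every $T$,*

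$$\chi_T(w)=\prod_{I\in\mathcal I_T}\chi_{T,I}(w_I),\qquad \chi_{T,I}:\Sigma^I\to\{\pm1\},$$

*where each set $I\in\mathcal I_T$ contains at most $r$ positions and each position lies in at most $r$ sets.*

The main result is that the parity checks are exactly the tasks that can be decided with vanishing error from a fixed finite set of Gaussians. This may be unexpected, because an HMM with discrete emissions can simulate any finite automaton.

The closest earlier work concerns the sign-representation of composed Boolean functions. It is classical that an exclusive-or is represented by a product, while conjunctions can be expensive [3, 4]. Polynomials that tolerate perturbed inputs were studied in [5]. These results concern the total degree. Here, the total degree is unrestricted, and we determine all outer functions for which the complexity *per frame* stays bounded.

Expressivity results for weighted automata and linear recurrent networks [6, 7, 8] assume exact input symbols. In particular, the separation of counting modulo two and three in [8] rests on finite precision and restricted transition matrices. Neither is assumed here. A logarithmic scale was used for self-attention in [9]. Viterbi and full-sum likelihoods were shown to be close for high-dimensional frames in [10], whereas our limit is that of long sequences.

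The proofs start from the fact that the score on one support is a linear extrapolation of the score on another. Where the score difference has constant sign, it can be read as a probability distribution. Changing a letter then amounts to taking an expectation, and a variance bound limits how many such changes can interact.

Sec. 2 develops this argument for keyword spotting. Sec. 3 derives the classification. Sec. 4 treats stationary models, continuous speech and scaling factors. Sec. 5 checks the results on an example that can be solved by hand.

## 2. Keyword Spotting Problem

Let $\chi(w)=1$ if and only if the letter $b$ occurs in $w$. Start from $a^T$. Writing $b$ at the first position changes the class, and writing $b$ at any other position removes this effect. We show that this pattern alone defeats a full-sum model.

In general, take a string $w$ and distinct positions $t_0,\dots,t_N$, each with a replacement letter. For $I\subseteq\{0,\dots,N\}$, let $\varepsilon_I$ be the class of $w$ after the replacements indexed by $I$. We speak of a *star* with centre $t_0$ and $N$ leaves if

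$$\varepsilon_\emptyset\,\varepsilon_{\{0\}}\,\varepsilon_{\{j\}}\,\varepsilon_{\{0,j\}}=-1,\qquad j=1,\dots,N. \tag{2}$$

Keyword spotting has a star with $T-1$ leaves. So does the task of deciding whether the number of $b$'s is divisible by three.

Let $V$ be a space of real-analytic functions on $\mathbb R^D$ of dimension at most $n$. Call a finite set *determining* if no nonzero $f\in V$ vanishes on it. The zeros of a nonzero analytic function form a null set. Hence, $n$ independent draws from any density are almost surely determining: each draw lowers the dimension of the vanishing subspace until it is zero.

If $A$ and $B$ are determining, the evaluations at either set span the dual of $V$. So there are coefficients $g,g'$ such that, for all $f\in V$,

$$\sum_{y\in B}f(y)=\sum_{x\in A}g(x)f(x),\qquad \sum_{x\in A}f(x)=\sum_{y\in B}g'(y)f(y). \tag{3}$$

The pair $(A,B)$ is *$\kappa$-linked* for $V$ if Eq. (3) holds with $|g|,|g'|\le\kappa$.

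**Lemma 1** *For $j=0,\dots,N$, let $(A_j,B_j)$ be a pair of nonempty finite sets that is $\kappa$-linked for a space $V_j$. Assume that $F(x_0,\dots,x_N)$ belongs to $V_j$ as a function of $x_j$. Put $Q_I=\prod_{j\in I}B_j\times\prod_{j\notin I}A_j$. For the sets $I$ in Eq. (2), assume that $F>0$ on $Q_I$ if $\varepsilon_I=1$, and $F\le0$ on $Q_I$ if $\varepsilon_I=-1$. If Eq. (2) holds, then $N\le\kappa^8$.*

**Proof** First, we construct a distribution. Let $N\geq1$. By Eq. (2), $F$ is strictly positive on one of the boxes. By Eq. (3), its sum over that box is a linear combination of its values on $Q_\emptyset$. Thus, $F$ is not identically zero on $Q_\emptyset$, and $F/Z$ with $Z=\sum_{Q_\emptyset}F$ is a probability distribution on $Q_\emptyset$. The sign of $Z$ is $\varepsilon_\emptyset$.

Let $g_j$ be the coefficients $g$ of the pair $(A_j,B_j)$, and define $G_j=\varepsilon_\emptyset\varepsilon_{\{j\}}g_j(x_j)$. Given all coordinates except $x_j$, the conditional mean of $g_j(x_j)$ is $\sum_{B_j}F/\sum_{A_j}F$. The terms in the numerator have the common weak sign $\varepsilon_{\{j\}}$. So the second identity in Eq. (3) gives $|\sum_{A_j}F|\le\kappa|\sum_{B_j}F|$, and

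$$\mathbb E[G_j\mid x_i,\ i\ne j]\ge1/\kappa,\qquad j=0,\dots,N. \tag{4}$$

Applying Eq. (3) in two coordinates and using Eq. (2), we obtain

$$\mathbb E[G_0G_j]=\frac{\varepsilon_{\{0\}}\varepsilon_{\{j\}}}{Z}\sum_{Q_{\{0,j\}}}F\le0,\qquad j\ge1. \tag{5}$$

Second, we reveal the leaves one at a time, as in correlation rounding [11]. Let $m_j=\mathbb E[G_0\mid x_1,\dots,x_j]$. By Eq. (4), $m_{j-1}\ge1/\kappa$ and $\mathbb E[m_{j-1}G_j]\ge\kappa^{-2}$. By Eq. (5), $\mathbb E[m_jG_j]\le0$. Hence,

$$\kappa^{-2}\le\mathbb E[(m_{j-1}-m_j)G_j]\le\kappa\,\|m_j-m_{j-1}\|_2 .$$

The increments of a martingale are orthogonal, so $N\kappa^{-6}\le\mathbb E[G_0^2]\le\kappa^2$. ■

For keyword spotting, let $V$ be the span of the frame functions, and choose determining sets $A\subset U_a$ and $B\subset U_b$. They are $\kappa$-linked for some $\kappa$. By the lemma, no choice of weights is error-free for $T>\kappa^8+1$. The next section shows that large stars are the only obstruction.

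## 3. General Tasks

The negative part of the result holds for a larger class. An *analytic model* has the form of Eq. (1) with weights of either sign, where each $\varphi_k$ is a real-analytic function of the window $(x_{t-\ell},\dots,x_{t+\ell})$. Frames outside the sequence are set to zero.

This includes Gaussians on delta features and scaled mixture densities. It also includes neural networks with bounded context and analytic activations, such as tanh and softmax. Log-linear combinations of finitely many positive scores with fixed rational exponents are covered as well: clear the denominators of the exponents and cross-multiply.

**Theorem 1** *Under the assumptions on the densities in Sec. 1, the following are equivalent for a task $\chi$.*

1. *There is a finite set of Gaussians over which, for every $T$, some full-sum model is error-free.*
2. *There is a finite set of analytic window functions, and for every $T$ an analytic model over this set, such that $\max_{w\in\Sigma^T}\Pr(\text{error}\mid w)\to0$ as $T\to\infty$.*
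3. *The task is a parity check.*

**Proof** Clearly, 1 implies 2.

*Statement 2 bounds the size of stars.* Consider a position $t$ of a string $w$, with replacement letter $b$. Draw the other frames within distance $2\ell$ of $t$. As a function of $x_t$, the score difference $F$ lies in the space $V_t$ spanned by the products of window functions over the windows containing $t$. This space depends only on the frames just drawn, and has dimension at most $n'=n^{2\ell+1}$.

Draw $n'$ points $A_t$ from $\nu_{w_t}$ and $n'$ points $B_t$ from $\nu_b$. Almost surely, the pair is $\kappa$-linked for some finite $\kappa$. The law of the least such $\kappa$ depends only on $b$ and on the nearby letters and sequence boundaries. There are finitely many cases. So one $\kappa$, independent of $T$, $w$ and the weights, works with probability at least $1/2$ in every case. Put $N=\lfloor\kappa^8\rfloor+1$.

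Suppose that $\chi_T$ has a star with $(4\ell+1)(N+2)$ leaves. Keep $N$ leaves such that they and the centre are pairwise more than $4\ell$ apart. Draw $A_t,B_t$ at these $N+1$ positions, and draw every other frame once. By independence, all pairs are $\kappa$-linked with probability at least $2^{-N-1}$.

In this event, Lemma 1 implies that one of the $(2n')^{N+1}$ points of $\prod_t(A_t\cup B_t)$ is misclassified. Each of these points, completed by the other frames, is distributed as the observation of some string. The union bound gives

$$\max_w\Pr(\text{error}\mid w)\ge(4n')^{-N-1}.$$

Under statement 2, this can happen for only finitely many $T$. Hence, all stars have at most $s$ leaves, for some $s$.

*Bounded stars imply statement 3.* The sensitivity of a function on strings is the maximum, over all strings, of the number of positions at which some change of letter changes the value. Simon's theorem [12] states that a Boolean function of sensitivity $s$ depends on at most $s4^s$ variables. Encoding $\Sigma$ surjectively by $\lceil\log_2|\Sigma|\rceil$ bits multiplies the sensitivity by at most this number. So a two-valued function of sensitivity at most $s$ depends on at most $J=J(s,|\Sigma|)$ positions.

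Fix a letter $o$. Write $\chi_T=(-1)^P$, where $P$ is a polynomial over $\mathrm{GF}(2)$ in the indicators $[w_t=b]$, $b\ne o$, with at most one indicator per position in each monomial. This representation exists and is unique.

Let $P_{t,b}$ be the sum of the monomials containing $[w_t=b]$, with this factor removed. Then $(-1)^{P_{t,b}}$ is the product of the two classes obtained with $w_t=o$ and $w_t=b$. At any string, the sensitive positions of this function are the leaves of a star with centre $t$. So it depends on at most $J$ positions, and by uniqueness only these occur in $P_{t,b}$.

Consequently, each position shares monomials with at most $|\Sigma|J$ others. Grouping the monomials by their sets of positions yields Def. 1 with $r=2^{|\Sigma|J}$.

*Statement 3 implies statement 1.* The real linear combinations of the functions $\exp(\lambda^\top x)$ form a unital algebra that separates points. By the Stone–Weierstrass theorem, it contains functions $u_a$ that approximate the indicator of $U_a$ arbitrarily well on $\bigcup_bU_b$. For an accuracy depending only on $r$ and $|\Sigma|$, the function

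$$P_I(x)=\sum_{v\in\Sigma^I}\chi_{T,I}(v)\prod_{t\in I}u_{v_t}(x_t) \tag{6}$$

has the strict sign $\chi_{T,I}(w_I)$ on $U_w$. Hence, $F=\prod_IP_I$ has the sign $\chi(w)$.

Expand $F$ into exponentials. In each frame, the exponent is a sum of at most $r$ exponents of the $u_a$. These sums form a finite set independent of $T$. Assign the positive terms to $F_+$ and the negated negative terms to $F_-$. Multiplying both by $\prod_t\exp(-|x_t|^2/2)$ turns the frame functions into Gaussians without changing the decision. ■

## 4. Automatic Speech Recognition (ASR)

Models in ASR use the same parameters for all lengths. A *stationary* model has the scores $F_c=u^\top M(x_1)\cdots M(x_T)v_c$. The vectors are non-negative, and the entries of $M(x)$ are non-negative combinations of the frame functions.

A stationary first-order model is equivalent to a GHMM. Indeed, the total mass becomes finite after multiplying $M(x)$ by a small multiple of $\exp(-|x|^2/2)$, and normalization by partial sums applies as in [1, Sec. 3]. For given $x$, this multiplies all path scores by the same factor.

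**Viterbi decoding.** Choose a sufficiently fine finite net in each $U_a$, with $n$ points $\mu$ in total, and put $s_\mu(x)=\mu^\top x-|\mu|^2/2$. There is a $\Delta>0$ such that, for $x\in U_a$, the best point of $U_a$ outscores all points of other letters by at least $\Delta$. For a scaling factor $\gamma>0$, define

$$f_a(x)=\sum_{\mu\in U_a}e^{\gamma s_\mu(x)},\qquad F_c(x_1^T)=\sum_{w:\chi(w)=c}\ \prod_{t=1}^Tf_{w_t}(x_t), \tag{7}$$

where $\mu$ runs over the net. A task is *regular* if $\{w:\chi(w)=1\}$ is a regular language. In this case, Eq. (7) is stationary: its states are pairs of a net point and a state of a deterministic automaton.

For $x\in U_w$, every best path spells $w$. So the Viterbi decision, which takes the class of the best path, is error-free at all lengths. For the full sum, we have $\sum_{b\ne a}f_b\le ne^{-\gamma\Delta}f_a$ on $U_a$. Therefore,

$$p(\chi(w)|x)\ge(1+ne^{-\gamma\Delta})^{-T}\ge e^{-1/2}>\tfrac12\quad\text{if }\gamma\ge\Delta^{-1}\log(2nT). \tag{8}$$

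A logarithmic scale thus always suffices.

**Regular tasks.** Given $m$, cut a string of length at least $2m$ into $w=z_1\cdots z_Nu$ with $|z_j|=m$ and $|u|<m$. We call $\chi$ a *periodic parity check* if, for some $m$ and some functions $\tau,\sigma_0,\dots,\sigma_{m-1}$ with values $\pm1$, all such strings satisfy

$$\chi(w)=\tau(z_1,z_N,u)\prod_{j=1}^{N-1}\sigma_{|u|}(z_j,z_{j+1}). \tag{9}$$

**Theorem 2** *Let $\chi$ be regular. If $\chi$ is a periodic parity check, a single stationary GHMM is error-free at all lengths. Otherwise, the statements of Theorem 1 fail. Moreover, there are then a constant $c>0$ and an infinite arithmetic progression of lengths $T$ on which every error-free first-order model with $n$ frame functions and scale $\Lambda$ satisfies*

$$n+\Lambda\ge c\log T.$$

By Eq. (8), this order is optimal.

**Proof** First, assume Eq. (9). Apply Eq. (6) to each factor and expand the product. A term selects one monomial from each factor, and each frame is involved in at most three factors.

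A finite automaton generates each term exactly once as follows. It guesses $|u|$ and the monomial of the factor $\tau$ at the start. It stores the position modulo $m$, the monomials of the current factors and the sign accumulated so far. It also guesses which block is the last. The arcs carry the absolute values of the coefficients, and the final sign assigns the path to $F_+$ or $F_-$. The lengths below $2m$ receive separate loop-free components. This gives a stationary error-free model.

Second, we show that a regular task without large stars has the form of Eq. (9). A *block star* is defined like a star, with replacements in disjoint intervals of length at most $2m$. We say that $\chi$ has *long stars* if, for some $T_0$ and all $N$, there is a block star with $N$ leaves at length $T_0+mN$.

Let $h$ be the morphism onto the syntactic monoid of the language, and regard $\chi$ as a function on this monoid. Choose $m$ such that $S=h(\Sigma^m)$ satisfies $S^2=S$. This is possible because the subsets of the monoid form a finite semigroup. Each element of $S$ is represented by a block of length $m$. Assume that there are no long stars.

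Let $e\in S$ be idempotent, let $f,g\in eSe$, and let $p,q$ be any elements of the monoid. Then

$$\chi(peq)\,\chi(pfq)\,\chi(pgq)\,\chi(pfgq)=1.$$

Otherwise, the strings representing $pe^{N+1}q$ would carry long stars: replace the first $e$ by $f$, and any other $e$ by $g$. Hence, $g\mapsto\chi(peq)\chi(pgq)$ is a homomorphism from the monoid $eSe$ to $\{\pm1\}$. These homomorphisms separate points, by the definition of the syntactic monoid. So $eSe$ is an abelian group.

The minimal ideal of $S$ meets the group $eSe$ and therefore contains $e$. Since $S^2=S$, each element of $S$ is a product of $|S|+1$ elements. Two prefixes of such a product are equal, so an idempotent can be inserted without changing the product. Thus, $S$ equals its minimal ideal. By the Rees theorem [13], $S$ is isomorphic to a set $R\times G\times L$ with the product

$$(i,g,l)(i',g',l')=(i,\,g\,p_{li'}\,g',\,l'),\qquad p_{li'}\in G.$$

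Each set $\{i\}\times G\times\{l\}$ is one of the groups $eSe$. Hence, $G$ is abelian, and

$$\chi\big((i,g,l)h(u)\big)=\tau'(i,l,u)\,\psi_{i,l,u}(g)$$

with a sign $\tau'$ and a homomorphism $\psi_{i,l,u}:G\to\{\pm1\}$.

Consider a string $ze^Nz'u$ whose blocks $z,z'$ determine the outer indices $i,l$. For any $g\in G$, any of the $N$ middle blocks can be replaced so that the group coordinate is multiplied by $g$. This multiplies the class by $\psi_{i,l,u}(g)$. If this sign could be changed by replacing $z$, or by replacing $z'u$ with a string of the same length, there would be long stars. So $\psi_{i,l,u}=\psi_{|u|}$. Writing $h(z_j)=(i_j,g_j,l_j)$, we obtain

$$\chi(w)=\tau'(i_1,l_N,u)\,\psi_{|u|}(g_1)\prod_{j=1}^{N-1}\psi_{|u|}(p_{l_ji_{j+1}}g_{j+1}),$$

which is Eq. (9).

Third, assume that $\chi$ is not a periodic parity check, so that it has long stars. Under Def. 1, a block star has at most $2mr^2$ leaves, because each leaf must share a set $I$ with the centre. So $\chi$ is not a parity check.

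For the quantitative bound, we may assume distinct $\lambda_k$. For each letter $a$, choose $n$ points of $U_a$ that maximize $|\det[\varphi_k(x_j)]|$. By Cramer's rule, their Lagrange interpolation functions are bounded by 1 on $U_a$. The Turán–Nazarov inequality [14] states that a sum $f$ of $n$ exponentials on the real line, with real exponents bounded by $\Lambda$, satisfies

$$\sup_{E'}|f|\le e^{\Lambda|E'|}\,\big(C_0|E'|/|E|\big)^{n-1}\sup_E|f|$$

for intervals $E\subseteq E'$, where $C_0$ is an absolute constant.

Apply it on the lines through the centre of a ball in $U_a$. The Lagrange functions are then bounded by $e^{C(n+\Lambda)}$ on all supports, with $C$ depending only on the supports. So any two of the chosen point sets are $\kappa$-linked with $\kappa=ne^{C(n+\Lambda)}$. Their products over an interval of length at most $2m$ are $\kappa^{2m}$-linked for the tensor product space. Treat each interval of a block star as one variable and fix the remaining frames. Lemma 1 gives $(T-T_0)/m\le\kappa^{16m}$, which proves the bound. ■

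**Continuous speech.** Now let the class $W$ be the transcription of $w$, obtained by merging consecutive equal letters. Each $W$ has a score of the form of Eq. (1), including an arbitrary language model. Viterbi decoding of Eq. (7), with the classes $W$, is again error-free.

**Proposition 1** *Fix a finite set of Gaussians. For all sufficiently large $T$, no full-sum model gives the correct transcription the strictly largest score on every $U_w$.*

**Proof** Suppose that one does, and let $F=F_a-F_{ababa}$. Choose minimal determining sets $A\subset U_a$ and $B\subset U_b$, and let $L_x$, $x\in A$, be the Lagrange functions of $A$. Let the frames at the $N=\lfloor(T-1)/2\rfloor$ even interior positions range over $A$, and fix the others in $U_a$. Then $F$ is positive and defines a distribution on $A^N$.

Placing $y\in B$ at two of these positions makes $F$ negative. Hence, $\mathbb E[L_{x_i}(y)L_{x_j}(y)]<0$ for $i\ne j$, and $\|\sum_iL_{x_i}(y)\|_2=O(\sqrt N)$. The matrix $[L_x(y)]$ is invertible, so there are constants $c_y$ with $\sum_yc_yL_x(y)=1$ for all $x\in A$. Thus,

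$$N=\sum_yc_y\sum_iL_{x_i}(y).$$

Taking norms gives $N=O(\sqrt N)$, with a constant independent of the weights. This is false for large $N$. ■

**Posteriors and scaling factors.** The results so far allow posteriors arbitrarily close to $1/2$. Discriminative training criteria, however, depend on the values of the posteriors. Here, we obtain bounds that do not depend on the number of Gaussians. Write $\pi(w)=\mathbb E[p(+1|X)\mid w]$.

**Lemma 2** *There is a constant $C$, depending only on the densities, with the following property. For each first-order model of scale at most $\Lambda$, where $\Lambda\ge1$, and each string $w$, there are $v_t\ge0$ with $\sum_tv_t\le1$ such that*

$$|\pi(w')-\pi(w)|\le C\,v_t^{\exp(-C\Lambda)}$$

*whenever $w'$ differs from $w$ only at position $t$.*

**Proof** Let $h_t(y)$ be the expected posterior with frame $t$ set to $y$, minus $\pi(w)$. Put $v_t=\int h_t^2\,d\nu_{w_t}$. The frames are independent, so Bessel's inequality gives $\sum_tv_t\le1$. Since $\pi(w')-\pi(w)=\int h_t\,d\nu_{w'_t}$, it suffices to bound $h_t$ on the supports.

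First, we bound $h_t$ locally. The posterior is $\Lambda$-Lipschitz in each frame, and so is $h_t$. Take a ball on which $\nu_{w_t}$ is bounded below, and let $\eta\le1$ be the maximum of $|h_t|$ on the concentric ball of half the radius. Then $|h_t|\ge\eta/2$ on a ball of radius $c\eta/\Lambda$ inside the larger ball. Hence, $\eta\le C_1\Lambda v_t^{1/(D+2)}$.

Second, we propagate this bound. For complex $y$ with $|\operatorname{Im}y|\le1/\Lambda$, each $\exp(\lambda_k^\top y)$ has its argument in $[-1,1]$. The weights are non-negative, so the posterior is holomorphic there and bounded by $1/\cos1<2$. Thus, $|h_t|\le3$.

By the two-constants theorem [15], there is an absolute $\theta\in(0,1)$ with the following property. A holomorphic function bounded by 1 on the unit disc and by $\epsilon\le1$ on $[-\frac14,\frac14]$ is bounded by $\epsilon^\theta$ on $[-\frac12,\frac12]$.

After increasing $\Lambda$ by a constant factor, the smaller ball has radius at least $1/(4\Lambda)$. Apply the theorem along a line from its centre, with discs of radius $1/\Lambda$ and steps of length $1/(4\Lambda)$. Every point of every support is reached within $k=\lceil C_2\Lambda\rceil$ steps. There,

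$$|h_t|\le3\big(C_1\Lambda v_t^{1/(D+2)}\big)^{\theta^k}.$$

The factor $(C_1\Lambda)^{\theta^k}$ is bounded uniformly in $\Lambda$, and the claim follows. ■

In the *keyword experiment*, the string is $a^T$ with probability $1/2$. Otherwise, one uniformly chosen position is changed to $b$. Let $\mathcal A_T$ be the expected posterior of the correct class. The MMI criterion is at most $\log\mathcal A_T$, by Jensen's inequality.

**Theorem 3** *Consider first-order full-sum models with any number of frame functions.*

1. *A task admits models of bounded scale, for which the correct class has expected posterior at least $1/2+\delta$ for some $\delta>0$ and all strings, if and only if $\chi_T$ depends on a bounded number of positions.*
2. *There is a $c>0$ such that $\mathcal A_T\to1/2$ for all models of scale at most $c\log\log T$.*
3. *For each $\epsilon>0$, there are models of scale $O(\log\log T)$, not necessarily stationary, with $\mathcal A_T\ge1-\epsilon$ for all large $T$.*

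**Proof** First, consider statement 1. A change of letter that changes the class changes $\pi$ by at least $2\delta$. By Lemma 2, $v_t$ is bounded below at such a position. So the sensitivity is bounded, and Simon's theorem applies. For the converse, use Eqs. (7) and (8) on the relevant positions only.

Second, Lemma 2 and concavity give $|\mathcal A_T-\frac12|\le C\,T^{-\exp(-C\Lambda)}$. This proves statement 2 for any $c<1/C$.

Third, we construct the models of statement 3. The construction combines moment matching, as used for example in [16], with stable random projections [17]. Let $K=\lceil2\log_2T\rceil$, and define $\beta_j$ by the partial fraction expansion

$$\frac1s\prod_{j=1}^K\frac1{1+s/j^4}=\sum_{j=0}^K\frac{\beta_j}{s+j^4}. \tag{10}$$

Expanding at infinity shows that $\sum_j\beta_jj^{4k}=0$ for $0\le k<K$. We have $\beta_0=1$ and, for $j\geq1$, $\beta_j=-\prod_{i\ne j}(1-j^4/i^4)^{-1}$, where $i$ runs over $1,\dots,K$. Moreover,

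$$\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(K-j)!\,(K+j)!}{2\,(K!)^2}\ge\frac12,\qquad\prod_{i\ne j}\Big(1+\frac{j^2}{i^2}\Big)\ge2^{j-1}.$$

So $|\beta_j|\le2^{2-j}$, which gives $\sum_j|\beta_j|\le5$ and $\sum_j|\beta_j|j^2\le24$. The identity $\sqrt z=\frac1\pi\int_0^\infty\frac z{z+s}\frac{ds}{\sqrt s}$ and Eq. (10) yield

$$-\sum_j\beta_jj^2=\frac1\pi\int_0^\infty\prod_{j=1}^K\frac1{1+s/j^4}\,\frac{ds}{\sqrt s}\ge\frac2{3\pi}>\frac15, \tag{11}$$

because the product exceeds $1/3$ for $s\le1$.

Take $f_a,f_b$ from Eq. (7), with $\gamma$ chosen such that $ne^{-\gamma\Delta}=1/(2K^4)$. Then $\gamma=O(\log\log T)$. Define

$$R_+=\sum_{\beta_j<0}|\beta_j|\sqrt{f_a+j^4f_b},\qquad R_-=\sum_{\beta_j>0}\beta_j\sqrt{f_a+j^4f_b}.$$

On $U_a$, we have $j^4f_b/f_a\le1/2$. The first $K$ terms of the binomial series cancel in $R_+-R_-$, and $R_-\ge\sqrt{f_a}$. Hence, $|R_+/R_--1|\le10\cdot2^{-K}\le10/T^2$.

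On $U_b$, we have $f_a/f_b\to0$ uniformly. So $R_\pm/\sqrt{f_b}$ equal the corresponding sums of $|\beta_j|j^2$, up to $o(1)$. By Eq. (11), the sum for $R_+$ exceeds that for $R_-$ by more than $1/5$, and the latter is at most 12. Thus, $R_+/R_-\ge1.01$ for large $T$.

It remains to remove the square roots. Fix an integer $r$ and expand

$$\prod_{t=1}^TR_\pm(x_t)^r=\sum_\omega\sqrt{H^\pm_\omega(x)}.$$

Each $H_\omega^\pm$ is a score of the form of Eq. (1), with non-negative weights and scale $O(r\gamma)$. Let $\xi^\pm_\omega$ be independent positive random variables with Laplace transform $e^{-\sqrt s}$, and set

$$F_+=1.01^{-r}\sum_\omega\xi_\omega^+H_\omega^+,\qquad F_-=\sum_\omega\xi_\omega^-H_\omega^-.$$

Comparing Laplace transforms shows that, for fixed $x$, the ratio $F_+/F_-$ has the law of

$$1.01^{-r}\,\frac{\xi}{\xi'}\prod_t\Big(\frac{R_+(x_t)}{R_-(x_t)}\Big)^{2r},$$

where $\xi,\xi'$ are two independent variables of the same kind. The factor multiplying $\xi/\xi'$ is $1.01^{-r}(1+o(1))$ without the keyword, and at least $1.01^r(1-o(1))$ with it.

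Choose $r$ large, depending only on $\epsilon$. Then, for large $T$, the mean of $\mathcal A_T$ over the random weights is at least $1-\epsilon$. Some realization of the weights attains this value. ■

## 5. Verification on an Example

Let $\nu_a$ and $\nu_b$ be uniform on $[-2,-1]$ and $[1,2]$, and use the two frame functions $e^{-\gamma x}$ and $e^{\gamma x}$.

The two-state HMM that tracks the parity of the number of $b$'s has the posterior

$$p(\text{even}|x)=\tfrac12\Big(1+\prod_t\tanh(-\gamma x_t)\Big).$$

Its decision is correct for every $T$ and every $\gamma>0$, as in Theorem 2. Its posterior tends to $1/2$, in agreement with Theorem 3.

For keyword spotting, the corresponding two-state HMM compares $\sum_t\log(1+e^{2\gamma x_t})$ with a threshold given by the class prior. An error-free threshold exists if and only if

$$T<1+\frac{2\gamma}{\log(1+e^{-2\gamma})-\log(1+e^{-4\gamma})}.$$

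Table 1: *Largest length at which the two-state models are error-free.*

| Scale $\gamma$ | 1 | 2 | 3 |
|---|---|---|---|
| Parity, full sum | ∞ | ∞ | ∞ |
| Keyword, full sum | 19 | 225 | 2430 |
| Keyword, Viterbi | ∞ | ∞ | ∞ |

The middle row grows exponentially in $\gamma$. By Theorem 2, no additional states, topology or weights over these frame functions can make it grow faster than exponentially.

## 6. Conclusions

For independent frames with disjoint compact supports, we have determined the two-class tasks that GHMMs and LHMMs with fixed Gaussians can decide with vanishing worst-case error. They are the parity checks. Larger state spaces, stronger language models, signed weights and analytic networks with bounded context do not enlarge this class. Viterbi decoding and a scale that grows with the length do. So a fixed scaling factor on the path scores is redundant, as shown in [1], but a length-dependent one is not.

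The results are asymptotic. The error floor in Theorem 1 depends on the frame functions and can be very small. Non-analytic activations such as ReLU and encoders with unbounded context are not covered. We also leave open whether stationary models of fixed size can attain the $\log\log T$ scale of Theorem 3.

## 7. References

[1] G. Heigold, P. Lehnen, R. Schlüter, and H. Ney, "On the equivalence of Gaussian and log-linear HMMs," in *Proc. Interspeech*, 2008.

[2] G. Heigold, H. Ney, P. Lehnen, T. Gass, and R. Schlüter, "Equivalence of generative and log-linear models," *IEEE Trans. Audio, Speech, and Language Processing*, vol. 19, 2011.

[3] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[4] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Computing*, vol. 42, 2013.

[5] H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf, "Robust polynomials and quantum algorithms," *Theory of Computing Systems*, vol. 40, 2007.

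[6] W. Merrill, G. Weiss, Y. Goldberg, R. Schwartz, N. A. Smith, and E. Yahav, "A formal hierarchy of RNN architectures," in *Proc. ACL*, 2020.

[7] Y. Sarrof, Y. Veitsman, and M. Hahn, "The expressive capacity of state space models: a formal language perspective," in *Proc. NeurIPS*, 2024.

[8] R. Grazzi, J. Siems, et al., "Unlocking state-tracking in linear RNNs through negative eigenvalues," in *Proc. ICLR*, 2025.

[9] D. Chiang and P. Cholak, "Overcoming a theoretical limitation of self-attention," in *Proc. ACL*, 2022.

[10] N. Merhav and Y. Ephraim, "Maximum likelihood hidden Markov modeling using a dominant sequence of states," *IEEE Trans. Signal Processing*, vol. 39, 1991.

[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[12] H.-U. Simon, "A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions," in *Proc. FCT*, 1983.

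[13] J. M. Howie, *Fundamentals of semigroup theory*, Oxford University Press, 1995.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[15] T. Ransford, *Potential theory in the complex plane*, Cambridge University Press, 1995.

[16] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Information Theory*, vol. 62, 2016.

[17] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, 2006.
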